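# The Double Dixie Cup Problem for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Newman and Shepp proved that a first complete set of $n$ coupons costs about $n\ln n$ draws, and each further set about $n\ln\ln n$. Chan, Ding and Li asked what a second set costs when the coupons are the states visited by a Markov chain, in particular on the cycle, the path and the torus.

We prove that on every irreducible chain the second cover costs at most $(1+o(1))\,t_{\rm hit}\ln\ln n$, where $t_{\rm hit}$ is the maximal hitting time. This is a second-order counterpart of Matthews' bound, and the constant is sharp. For reversible chains we bound the cost of every further cover by $t_{\rm hit}(\ln\ln n+O(1))$, and confirm the predicted cost of late covers. The proofs use an exact formula for the marginal cost in terms of two independent trajectories, one of them time-reversed.

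We also settle the three examples. The second cover costs asymptotically $n^2/(2\ln n)$ on the cycle and $(3/4-\ln2)\,n^2/\ln n$ on the path. On an $n$-vertex torus it costs $\Theta(n\ln n)$ in dimension two, and asymptotically $t_{\rm hit}\ln\ln n$ in higher dimensions.

**Keywords:** Markov chains, cover time, $k$-cover time, coupon collector

## 1. Introduction

The $k$-cover time $t_{\rm cov}^{(k)}$ of a Markov chain is the expected time, from the worst starting state, until every state has been visited $k$ times. Chan, Ding and Li (2021) showed that it converts sample complexity bounds for distributions into bounds for learning and testing a chain from one trajectory. For reversible chains they proved $t_{\rm cov}^{(k)}=\Theta(t_{\rm cov}+k/\pi_*)$, where $\pi_*$ is the least stationary probability.

An estimate up to constant factors does not determine the *marginal cost*
$$\Delta_k=t_{\rm cov}^{(k+1)}-t_{\rm cov}^{(k)},$$
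which is the price of one more sample at every state. Their paper closes with this problem. We divide it into three questions.

1. **General chains:** How expensive can a second cover be?
2. **Late covers:** Is $\Delta_k=\Theta(1/\pi_*)$ for large $k$, as they suggest?
3. **Lattices:** What is $\Delta_1$ on the cycle, the path and the torus?

The closest earlier work is as follows.

- **Independent coupons.** Newman and Shepp (1960) and Erdős and Rényi (1961) give $\Delta_k=n(\ln\ln n-\ln k+o(1))$ for fixed $k$.
- **General bounds.** Matthews (1988) proved $t_{\rm cov}\le t_{\rm hit}(1+\ln n)$. Multiple covers were studied by Winkler and Zuckerman (1996) and by Ding, Lee and Peres (2012). The Gaussian estimate of Zhai (2018) locates the cover time of a reversible chain within $O(\sqrt{t_{\rm cov}t_{\rm hit}})$, an error at least as large as the quantity we seek.
- **Tori.** Belius (2013) found the fluctuations of the first cover in dimension $d\ge3$. For $d=2$, Dembo, Peres, Rosen and Zeitouni (2004) found the leading term and Abe (2021) the second term. The error in that expansion exceeds the cost of a second cover.
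- **The second cover.** Holmes and Peres (2026) report that Chapter 3 of a work by Ding (their reference 4) bounds this cost. We have not seen that text, and some cases below may overlap with it.

We answer all three questions. The table summarizes the first and third. Entries without $\le$ or $\Theta$ are asymptotic equivalents, and $g_d$ is the Green function of $\mathbb Z^d$ at the origin.

| Chain on $n$ states | First cover (known) | Second cover | Theorem ||---|---|---|---|
| Irreducible | $\le t_{\rm hit}(1+\ln n)$ | $\le(1+o(1))\,t_{\rm hit}\ln\ln n$ | 13 |
| Reversible | $\le t_{\rm hit}(1+\ln n)$ | $\le t_{\rm hit}\,(\ln(t_{\rm cov}/t_{\rm hit})+4)$ | 8 |
| Path | $5n^2/4$ | $(3/4-\ln 2)\,n^2/\ln n$ | 15 |
| Cycle | $n^2/2$ | $n^2/(2\ln n)$ | 15 |
| Torus, $d=2$ | $n(\ln n)^2/\pi$ | $\Theta(n\ln n)$ | 18 |
| Torus, $d\ge3$ | $g_d\,n\ln n$ | $g_d\,n\ln\ln n$ | 10 |

The general bounds and the results on tori of dimension $d\ge2$ hold for every fixed $k$. For reversible chains, the second question has a positive answer once $k\ge C\pi_*t_{\rm cov}$ (Corollary 9).

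We estimate the marginal cost directly, without expanding either cover time. The main tool is an identity (Theorem 7) obtained by cutting a trajectory at a least-visited state and reversing the second piece. The two-dimensional torus needs another idea: conditioning on covering all other vertices leaves only a bounded number of visits next to an unvisited vertex (Lemma 17).

## 2. Preliminaries

Throughout, $X_0,X_1,\dots$ is an irreducible chain on $n$ states, with transition matrix $P=(p_{yz})$ and stationary distribution $\pi$. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.1. Hitting and Cover Times

Let $N_y(t)$ be the number of occurrences of $y$ in $X_1^t=(X_1,\dots,X_t)$. Let $T_y(i)$ be the time of its $i$th occurrence, and put
$$T_y=T_y(1),\qquad T_B=\min_{y\in B}T_y,\qquad H(x,y)=\mathbb E_xT_y,\qquad h=t_{\rm hit}=\max_{x,y}H(x,y).$$
Thus $H(y,y)=1/\pi_y$, and $H$ satisfies the triangle inequality.

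**Definition 1 (Marginal cost)** *Let $\tau_k=\max_yT_y(k)$ and $t_k=t^{(k)}_{\rm cov}=\max_x\mathbb E_x\tau_k$. The marginal cost from $x$ is $\Delta_k(x)=\mathbb E_x[\tau_{k+1}-\tau_k]$.*

The number $\Delta_k=t_{k+1}-t_k$ lies between $\min_x\Delta_k(x)$ and $\max_x\Delta_k(x)$. Also $h\le t_1\le t_k\le kt_1$. For a given $k$, write
$$S_t=\{y:N_y(t)=k\}.$$
The time $\tau_{k+1}-\tau_k$ is the time needed to revisit all of $S_{\tau_k}$.

**Theorem 2 (Known estimates)**

1. *(Matthews, 1988) From any start, a set $A$ is covered in expected time at most $h(1+\ln|A|)$. Also $t_1\ge\ln|A|\cdot\min_{y\ne z\in A}H(y,z)$.*
2. *(Aldous, 1991) If $h/t_1\to0$ along a sequence of chains, then $\tau_1/t_1\to1$ in probability.*
3. *(Aldous and Fill, 2002) For $y\neq z$,*
$$\mathbb P_y(T_z<T_y)=\frac1{\pi_y\,(H(y,z)+H(z,y))}.$$
*For a reversible chain there is a function $g$ with $H(y,z)-H(z,y)=g(z)-g(y)$. On a vertex-transitive graph, $H$ is symmetric.*
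4. *(Chan, Ding and Li, 2021, Theorem 19 and its proof) For a reversible chain, $t_k\le C(t_1+k/\pi_*)$. If $t\ge Ct_1$, then with probability at least $3/4$ every state has $N_y(t)\ge c\pi_yt$.*

### 2.2. Residual Hitting Times

**Lemma 3 (Residual time lemma)** *Suppose $\mathbb E_zT_B\le b$ for all $z$. For every integer $s\ge0$ and real $u\ge0$,*
$$\mathbb E_x(T_B-s)_+\le e^{-s/b}\,\mathbb E_xT_B,\qquad \mathbb P_x(T_B>u)\le Ce^{-u/b}.$$
*Moreover,*
$$\mathbb E_xN_y(t)\le\pi_y\,(t+h-H(x,y)).\tag{1}$$

**Proof** Put $\phi(s)=\mathbb E_x(T_B-s)_+$. The Markov property gives
$$\phi(s)\le b\,\mathbb P_x(T_B>s)=b\,(\phi(s)-\phi(s+1)),$$
which proves the first bound. The second follows from $\mathbb P_x(T_B>s+b)\le\phi(s)/b$.

By Wald's identity, the first visit to $y$ after time $t$ occurs at expected time $H(x,y)+\mathbb E_xN_y(t)/\pi_y$. This is at most $t+h$, which gives (1). ■

Section 3 proves the exact formula. Sections 4 and 5 apply it to reversible and irreducible chains. Section 6 treats dimensions one and two.

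## 3. Marginal Costs via Two Independent Trajectories

Fix $k$ and a starting state $x$. Independently of $X$, let $X_1^*,X_2^*,\dots$ be the stationary time-reversed chain, with transition probabilities $p^*_{yz}=\pi_zp_{zy}/\pi_y$. A star marks its visit counts and visit times.

**Definition 4 (Maximal tokens)** *A token is a pair $a=(y,i)$, where $y$ is a state and $1\le i\le k$. Its coordinates are*
$$u(a)=T_y(i),\qquad v(a)=T_y^*(k+1-i).$$
*A token is maximal if no token exceeds it in both coordinates. List the maximal tokens as $a_1,\dots,a_r$ in increasing order of $u$. Let $y_j$ be the state of $a_j$, and let $y_0=x$.*

The next lemma is Matthews' decomposition by records, with the random order supplied by $X^*$.

**Lemma 5 (Tour lemma)** $\ \mathbb E_x\tau_k=\mathbb E\sum_{j=1}^rH(y_{j-1},y_j)$.

**Proof** Condition on $X^*$ and set $u(a_0)=0$. The token $a_j$ has the largest $v$ among tokens with $u>u(a_{j-1})$. It is therefore known at time $u(a_{j-1})$.

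For a fixed state, $v(y,i)$ decreases with $i$. Hence $u(a_j)$ is the first visit to $y_j$ after $u(a_{j-1})$. The increment has conditional mean $H(y_{j-1},y_j)$, and the increments sum to $u(a_r)=\tau_k$. ■

For a token $a$ with coordinates $u,v$, define the glued path
$$w_a=(X_1,\dots,X_u,X^*_{v-1},\dots,X^*_1).$$

**Lemma 6 (Gluing lemma)** *Let $a=(y,i)$. The path $w_a$ visits $y$ exactly $k$ times. For every path $w$ of length $t$ with this property,*
$$\mathbb P(w_a=w)=\pi_y\,\mathbb P_x(X_1^t=w).$$
*The token $a$ is maximal if and only if $w_a$ visits every state at least $k$ times.*

**Proof** There are $i+(k-i)$ visits to $y$. Cutting $w$ at its $i$th visit to $y$ determines both pieces. The formula then follows from
$$\mathbb P(X_1^*=z_1,\dots,X_v^*=z_v)=\pi_{z_v}\prod_{l<v}p_{z_{l+1}z_l},\qquad z_v=y.\tag{2}$$

No token with state $y$ exceeds $a$ in both coordinates. For $z\ne y$, the token $(z,i')$ does so exactly when
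$$N_z(u)<i'<k+1-N_z^*(v).$$
Such an $i'$ exists exactly when $N_z(u)+N^*_z(v)<k$. ■

Let $S(w)$ be the set of states that occur exactly $k$ times in $w$.

**Theorem 7 (Exact formula for the marginal cost)** *For every irreducible chain,*
$$\Delta_k(x)=\frac1k\,\mathbb E\sum_{j=1}^r\frac1{\pi_{y_j}\,|S(w_{a_j})|},$$
*and*
$$\mathbb E_x\sum_{y\in S_{\tau_k}}H(X_{\tau_k},y)=\frac1k\,\mathbb E\sum_{j=1}^r\frac1{\pi_{y_j}}.\tag{3}$$

**Proof** Let $F$ be a nonnegative function of finite paths. For each token $(y,i)$, Lemma 6 gives
$$\sum_t\mathbb E_x\big[F(X_1^t);\ t\ge\tau_k,\ y\in S_t\big]=\frac1{\pi_y}\,\mathbb E\big[F(w_{(y,i)});\ (y,i)\text{ is maximal}\big].$$
Sum over $y$ and average over $i$.

With $F(w)=1/|S(w)|$, the left side becomes $\sum_t\mathbb P_x(\tau_k\le t<\tau_{k+1})=\Delta_k(x)$. With $F=1$ it becomes the left side of (3), since a state in $S_{\tau_k}$ stays in $S_t$ until its next visit. ■

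**Example 1 (Independent coupons)** For uniform independent coupons, $H\equiv n$. Lemma 5 and (3) give $\mathbb E|S_{\tau_k}|=t_k/(kn)$. For $k=1$ this is the known fact that the expected number of singletons in a completed collection is the harmonic number (see Foata, Han and Lass, 2001).

## 4. The Marginal Cost of Reversible Chains

### 4.1. Upper Bound for Every $k$

Write $\ln_+s=\max\{\ln s,0\}$.

**Theorem 8 (Marginal cost of reversible chains)** *For every reversible chain, every $x$ and every $k\ge1$,*
$$\Delta_k(x)\le\min\left\{\frac{3t_k}k,\ \ h\Big(\ln_+\frac{t_k}{kh}+4\Big)\right\}.$$
*In particular, $\Delta_k(x)\le h(\ln(t_1/h)+4)\le h(\ln(1+\ln n)+4)$.*

**Proof** Let $W$ be the common value in (3). The triangle inequality gives
$$1/\pi_{y_j}\le H(y_j,y_{j-1})+H(y_{j-1},y_j).$$
By Theorem 2(3), the differences between these two hitting times telescope. Hence
$$\sum_j\frac1{\pi_{y_j}}\le2\sum_jH(y_{j-1},y_j)+H(y_r,x)-H(x,y_r).$$
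Lemma 5 now gives $kW\le2t_k+h\le3t_k$.

Apply Lemma 3 at time $\tau_k$ to each state of $S_{\tau_k}$. For every integer $s\ge0$,
$$\mathbb E_x(\tau_{k+1}-\tau_k-s)_+\le We^{-s/h}.$$
Take $s=0$ for the first bound and $s=\lceil h\ln_+(t_k/(kh))\rceil$ for the second. The last assertion uses $t_k\le kt_1$ and Matthews' bound. ■

For independent coupons and fixed $k$, this is $n(\ln\ln n-\ln k+O(1))$. It is therefore sharp up to the additive constant.

**Corollary 9 (Cost of late covers)** *There is a universal $C$ such that every reversible chain has $\Delta_k=\Theta(1/\pi_*)$ for all $k\ge C\pi_*t_1$.*

**Proof** The upper bound follows from Theorems 8 and 2(4).

For the lower bound, let $z=X_{\tau_k}$. This state must be revisited, so $\Delta_k(x)\ge\mathbb E_x[1/\pi_z]$. Put $t=\lfloor k/(4\pi_*)\rfloor\ge h$. By (1), a state of stationary probability $\pi_*$ has at most $k/2$ expected visits by time $t$. Thus $\mathbb P_x(\tau_k>t)\ge1/2$.

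By Theorem 2(4), with probability at least $1/4$ we then have $c\pi_zt\le N_z(t)<k$. On this event $\pi_z\le C\pi_*$. ■

### 4.2. A Matching Lower Bound

**Theorem 10 (Newman–Shepp law for transient graphs)** *Consider simple random walk on a sequence of vertex-transitive graphs with $n\to\infty$ and $h=O(n)$. Put $M=\lfloor n^{1/\ln\ln n}\rfloor$, and call distinct states $y,z$ close if $H(y,z)<(1-M^{-3})h$. If each state is close to at most $n^{o(1)}$ others, then $\Delta_k\sim h\ln\ln n$ for every fixed $k$.*

**Proof** By Theorem 8, it suffices to prove
$$\mathbb E[\tau_{k+1}-\tau_1]\ge(k-o(1))\,h\ln\ln n.\tag{4}$$

*Step 1: the last $M$ states are separated.* A greedy choice gives $n^{1-o(1)}$ states with no close pair. By Theorem 2(1–2), $\tau_1/(h\ln n)\to1$ in probability.

Theorem 2(3) gives $H(y,z)\ge n/2$. From any start $x$, one of $y,z$, say $z$, is hit first with probability at least $1/2$. Therefore
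$$\mathbb E_xT_{\{y,z\}}=H(x,y)-\mathbb P_x(T_z<T_y)H(z,y)\le h-n/4.$$
For small fixed $\epsilon>0$, Lemma 3 and a union bound show that, with high probability, no close pair is unvisited at time $(1-\epsilon)h\ln n$.

More than $M$ states are then unvisited with high probability, because $M$ states can be covered in expected time $o(h\ln n)$. Stop when exactly $M$ remain and call this set $A$. We may assume that $A$ has no close pair.

*Step 2: visits to $A$ resemble independent coupons.* Fix $y\in A$ and put $B=A\setminus\{y\}$. Let $b_y=\mathbb E_yT_B$, and let $p$ be the law of $X_{T_B}$ from $y$. For $z\in B$,
$$H(y,z)=b_y+\sum_{z'\in B\setminus\{z\}}p(z')H(z',z).$$
Hence $|p(z)-b_y/h|\le M^{-3}$. Summing over $z$ gives
$$b_y\sim h/M,\qquad \Big|p(z)-\frac1{M-1}\Big|\le2M^{-3}.$$

In the sequence of visits to $A$, merge consecutive visits to the same state into a *burst*. Let $Y_j$ be the state of burst $j$, and let $\xi_j$ be its starting time. For $O(M\ln M)$ steps, $Y$ can be coupled with high probability to independent uniform coupons with immediate repetitions deleted. Only $O(\ln M)$ deletions are expected. Set
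$$j_1=\lceil M(\ln M+\epsilon\ln\ln M)\rceil,\qquad j_2=\lfloor M(\ln M+(k-\epsilon)\ln\ln M)\rfloor.$$
With high probability $Y$ covers $A$ by step $j_1$. The number of states seen at most $k$ times by step $j_2$ tends to infinity in probability. Indeed, for Poissonized coupons it is binomial with mean of order $(\ln M)^\epsilon$.

*Step 3: conversion to time.* Given $Y$, the numbers of visits in the bursts are independent. By Theorem 2(3), each equals one with probability at least $n/(2h)\ge c$. So with high probability at least two states of $A$ have at most $k$ visits after burst $j_2$.

Let $G_j$ be the event that $\tau_1\le\xi_j$ and some state of $A\setminus\{Y_j\}$ has at most $k$ visits at time $\xi_j$. This event is determined at time $\xi_j$, and it implies $\xi_{j+1}\le\tau_{k+1}$. Its probability is $1-o(1)$ uniformly for $j_1\le j\le j_2$. Thus
$$\mathbb E[\tau_{k+1}-\tau_1]\ge\sum_{j=j_1}^{j_2}\mathbb E[b_{Y_j};G_j]\ge(k-2\epsilon-o(1))\,h\ln\ln M.$$
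Since $\ln\ln M\sim\ln\ln n$ and $\epsilon$ is arbitrarily small, (4) follows. ■

**Example 2 (Tori of dimension $d\ge3$)** For $y\ne z$, we have $H(y,z)=n(G(0)-G(y-z))$, where $G$ is the mean-zero Green function of the torus. The standard estimates $G(0)\to g_d$ and $|G(z)|\le C|z|^{2-d}$ give $h\sim g_dn$. They also show that close states are within distance $CM^{3/(d-2)}=n^{o(1)}$. Hence $\Delta_k\sim g_d\,n\ln\ln n$.

## 5. The Marginal Cost of Irreducible Chains

Without reversibility, the sum in (3) can be far larger than $t_k$. On the directed cycle it has order $n^2$, while $t_1=n$. We therefore revisit the least-visited states along a tour.

**Lemma 11 (Covering a short tour)** *Let $z_1,\dots,z_q$ be distinct states, let $z_0$ be any state, and put $\mathcal L=\sum_{l=1}^qH(z_{l-1},z_l)$. For every integer $s\ge0$,*
$$\mathbb E_{z_0}\max_{l\ge1}T_{z_l}\le s+C\mathcal L\,(1+s/h)\,e^{-s/h}.$$

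**Proof** Put $U_0=0$ and $U_l=T_{z_l}$. Then
$$\big(\max_lU_l-s\big)_+\le\sum_{l\ge1}\big(U_l-\max\{s,U_{l-1}\}\big)_+.$$
Apply Lemma 3 at time $U_{l-1}$. The $l$th term has expectation at most
$$H(z_{l-1},z_l)\ \mathbb E\,e^{-(s-U_{l-1})_+/h}.$$
By the tail bound in the same lemma, the last expectation is
$$e^{-s/h}\Big(1+\frac1h\int_0^se^{u/h}\,\mathbb P(U_{l-1}>u)\,du\Big)\le e^{-s/h}(1+Cs/h).\qquad\blacksquare$$

**Lemma 12 (The least-visited states form a short tour)** *There is a stopping time $\sigma$ with $\tau_k\le\sigma\le\tau_k+h$ and the following property. List $S_\sigma$ as $z_1,\dots,z_q$ in order of first visits, and put $z_0=X_\sigma$. Then*
$$\mathbb E_x\sum_{l=1}^qH(z_{l-1},z_l)\le4t_k.$$

**Proof** For $t\ge\tau_k$, give the token $a=(y,i)$ the interval
$$I_t(a)=\big[\,T_y(i),\ T_y(N_y(t)-k+i)\,\big].$$
Its right endpoint is the $(k+1-i)$th visit to $y$, counted backwards from $t$. Call $a$ *tight* if $I_t(a)$ contains no other token's interval.

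Tight tokens have the same order by left endpoints as by right endpoints. Let $c_t(a)=H(y,y')$, where $y'$ is the state of the next tight token, and let $c_t(a)=0$ for the last one. The next tight token has the smallest right endpoint among all tokens whose left endpoint exceeds that of $a$.

We claim that, for every $l\ge0$,
$$\mathbb E_x\sum_{t\ge\tau_k}\ \sum_{\substack{a\text{ tight}\\ I_t(a)\text{ has length }l}}c_t(a)=\mathbb E\sum_{j=1}^{r-1}\frac{P^l(y_j,y_j)}{\pi_{y_j}}\,H(y_j,y_{j+1}).\tag{5}$$
Fix $a=(y,i)$ and cut the path at both ends of $I_t(a)$. Regard the first piece as $X$ up to time $u(a)$, and the reversed last piece as $X^*$ up to time $v(a)$. The middle piece is an arbitrary loop of length $l$ at $y$. Summing over this loop gives $P^l(y,y)$, and (2) gives the factor $1/\pi_y$.

A token $b$ has a larger left endpoint than $a$ exactly when $u(b)>u(a)$. It has a smaller right endpoint exactly when $v(b)>v(a)$. Together with Lemma 6, this shows that the path is a $k$-cover with $a$ tight exactly when $a$ is maximal.

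In that case, every $b$ with $u(b)>u(a)$ has right endpoint $t+1-v(b)$. So the next tight token is the next maximal token. This proves (5).

Put $L=\lceil h\rceil$. Let $\Sigma_t$ be the sum of $c_t(a)$ over tight tokens whose intervals have length less than $L$. By (1) with $x=y$,
$$\sum_{l<L}P^l(y,y)\le2L\pi_y.$$
Thus (5) and Lemma 5 give $\mathbb E_x\sum_{t\ge\tau_k}\Sigma_t\le2Lt_k$. For some deterministic $0\le j<L$, the time $\sigma=\tau_k+j$ therefore satisfies $\mathbb E_x\Sigma_\sigma\le2t_k$.

Each token $(z_l,1)$ has a one-point interval and is tight. Consider the gap $T_{z_{l+1}}-T_{z_l}$, for $l\ge1$.

- If the gap is at least $L$, it bounds $H(z_l,z_{l+1})$.
- Otherwise all tight tokens between $(z_l,1)$ and $(z_{l+1},1)$ have intervals of length less than $L$. The triangle inequality bounds $H(z_l,z_{l+1})$ by the corresponding part of $\Sigma_\sigma$.

The gaps sum to at most $\tau_k$. The tour has length at most $h+\tau_k+\Sigma_\sigma$, whose mean is at most $4t_k$. ■

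**Theorem 13 (Marginal cost of irreducible chains)** *For every irreducible chain, every $x$ and every $k\ge1$, with $\rho=t_k/h$,*
$$\Delta_k(x)\le h\,\big(\ln\rho+\ln(1+\ln\rho)+C\big).$$
*In particular, for fixed $k$, $\Delta_k\le(1+o(1))\,h\ln\ln n$ uniformly over all irreducible chains on $n$ states.*

**Proof** Lemmas 11 and 12 give
$$\Delta_k(x)\le h+s+C\rho h\,(1+s/h)\,e^{-s/h}.$$
Take $s=\lceil h(\ln\rho+\ln(1+\ln\rho))\rceil$. The last assertion follows from $\rho\le k(1+\ln n)$. ■

## 6. The Cycle, the Path and the Two-Dimensional Torus

### 6.1. The Cycle and the Path

In one dimension the marginal cost comes from a rare event: a cut point far from the last vertex. The order $1/\ln n$ of its probability is familiar from points of increase (Peres, 1996).

Let $\mathcal R\subseteq\{0,1,\dots\}$ be the renewal set with $\mathbb P(d\in\mathcal R)=u_d$, where $u_0=1$ and $u_d=1/(2d)$ for $d\ge1$. It exists by Kaluza's theorem, since this sequence is log-convex. Put $D_L=\max(\mathcal R\cap[0,L])$.

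**Lemma 14 (Last renewal)** *We have $\mathbb P(D_L=d)=u_d\,q_{L-d}$, where $q_j\sim2/\ln j$.*

**Proof** The formula holds with $q_j=\mathbb P(\mathcal R\cap[1,j]=\emptyset)$. Let $U_j=\sum_{i\le j}u_i\sim\frac12\ln j$. Since $q$ is nonincreasing and $\sum_{i\le j}u_iq_{j-i}=1$, we have $q_jU_j\le1$. The same identity at $2j$ gives
$$1\le q_jU_j+u_j\sum_{i<j}q_i=q_jU_j+O(1/\ln j).\qquad\blacksquare$$

**Theorem 15 (Second cover in one dimension)** *For simple random walk,*
$$\Delta_1\sim\frac{n^2}{2\ln n}\ \text{ on the $n$-cycle},\qquad\Delta_1\sim\Big(\frac34-\ln2\Big)\frac{n^2}{\ln n}\ \text{ on the $n$-path}.$$

**Proof** *Case 1: the cycle.* Lift the walk to $\mathbb Z$. For $0\le d\le n-2$, call $d$ *good* if, after discovering its $(n-d)$th site, the walk advances $d$ sites outward before returning to that site.

By gambler's ruin and the strong Markov property, $0=d_0<d_1<\dots<d_l$ are all good with probability $\prod_i u_{d_i-d_{i-1}}$. The good numbers therefore have the law of $\mathcal R\cap[0,n-2]$.

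At time $\tau_1$, each good $d$ gives a once-visited site $d$ steps behind the walker. The only other possible once-visited site is the opposite end of the range, which is adjacent to the walker on the cycle.

Put $D=D_{n-2}$ and $b=\max_{d\text{ good}}\min\{d,D-d\}$. Hitting a site $d$ steps away takes expected time $d(n-d)$. The sites within distance $b+1$ of a given site can be toured one neighbor at a time, in expected time $O(n(b+1))$. Hence
$$\mathbb E[D(n-D)]\le\Delta_1\le\mathbb E[D(n-D)]+Cn(\mathbb Eb+1).$$
By Lemma 14,
$$\mathbb E[D(n-D)]=\sum_{d=1}^{n-2}\frac{n-d}2\,q_{n-2-d}\sim\frac{n^2}{2\ln n}.$$

For small fixed $\epsilon>0$, the same lemma gives
$$\mathbb P(D>\epsilon n)\le\frac C{\epsilon\ln n},\qquad\mathbb E\min\{D,\epsilon n\}\le\frac{C\epsilon\ln(1/\epsilon)\,n}{\ln n}.$$
The event $b>\epsilon n$ requires a renewal beyond $\epsilon n$, and another more than $\epsilon n$ beyond the first such renewal. Its probability is at most $\mathbb P(D>\epsilon n)^2$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\mathbb Eb=o(n/\ln n)$, as required.

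*Case 2: the path $\{0,\dots,n-1\}$.* Suppose the walk reaches $0$ before $n-1$. Let $y$ be its maximum up to that time, and put $L=n-2-y$. Define $L$ symmetrically in the other case.

At time $\tau_1$, the sites $1,\dots,y$ have all been visited at least twice. Given $y$, the once-visited sites above $y$ lie at distances from $n-1$ distributed as $\mathcal R\cap[0,L]$.

Reaching the farthest of them takes expected time $D_L^2$, and a return to $n-1$ takes expected time $O(n)$. The site $0$ has only one visit with probability $1/(n-1)$, which contributes $O(n)$ more. Uniformly in the start $x$, Lemma 14 therefore gives
$$\Delta_1(x)=\mathbb E_xD_L^2+O(n)=\frac{\mathbb E_xL^2}{2\ln n}+o\Big(\frac{n^2}{\ln n}\Big).$$

Since $\mathbb E_x\tau_1=n^2+x(n-x)+O(n)$, the starts maximizing $\mathbb E_x\tau_1$ and $\mathbb E_x\tau_2$ both satisfy $x/n\to1/2$. From $x$, the maximum before hitting $0$ equals $y\in[x,n-2]$ with probability $x/(y(y+1))$. At such starts,
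$$\frac{\mathbb E_xL^2}{n^2}\longrightarrow2\int_{1/2}^1\frac{(1-s)^2}{2s^2}\,ds=\frac32-2\ln2.$$
Finally, $\Delta_1$ lies between the values of $\Delta_1(x)$ at the two maximizing starts. ■

### 6.2. Visits Next to an Unvisited Vertex

Consider $\mathbb Z_m^2$, with $n=m^2$. Fix $k$, on which constants may now depend. Put $\lambda=\ln m$ and $\ell(y)=\ln(2|y|)$.

We use the discrete Harnack inequality, Gaussian heat kernel bounds, and these standard estimates (Lawler and Limic, 2010; Aldous and Fill, 2002):

- For $y\ne z$, $H(y,z)\asymp n\ell(y-z)$. Also $h\sim(2/\pi)n\lambda$.
- From $y$ with $0<|y|\le R$, the walk leaves the disc of radius $R\ge2$ before hitting $0$ with probability $\asymp\ell(y)/\ln R$.
- From $y\ne0$, the expected number of visits to $y$ before hitting $0$ is $O(\ell(y))$.

We also use the Harris inequality and the Mecke formula for Poisson processes (Last and Penrose, 2017).

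Start the walk at $o$, and let its excursions from $o$ arrive at the times of a rate-one Poisson process. Let $\mu$ be the law of one excursion, $\omega_t$ the collection that has arrived by time $t$, and $\theta_k$ the first $t$ at which $\omega_t$ is a $k$-cover. By Theorem 2(3), for $y\ne o$,
$$\mu(\text{hit }y)=\mathbb P_y(T_o<T_y)\asymp1/\ell(y-o).\tag{6}$$

Let $\eta$ be the Gaussian free field with unit conductances, pinned at $o$. The domination theorem of Lupu (2016) and Zhai (2018, Theorem 3.1) gives
$$\mathbb P(\theta_1\le t)\le\mathbb P\big(\max\eta\le\sqrt{t/2}\big).$$
Here $\mathbb E\max\eta\ge c\lambda$ by Sudakov's inequality, and all variances are $O(\lambda)$. Gaussian concentration and a union bound using (6) now give constants $c_0,C_0$ with
$$\mathbb P(\theta_1\le c_0\lambda^2)\le m^{-c},\qquad\mathbb P(\theta_{k+1}>C_0\lambda^2)+\mathbb E(\theta_{k+1}-C_0\lambda^2)_+=o(1).\tag{7}$$

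Put $\mathcal W=[c_0\lambda^2,C_0\lambda^2]$. Call $x$ *remote* if $|x-o|>m^a$. By (6), we can fix $a\in(0,1/2)$ so small that
$$\mathbb P(\text{some non-remote vertex has at most $k$ visits in }\omega_{c_0\lambda^2})\le m^{-c}.\tag{8}$$

Fix $t\in\mathcal W$ and a remote vertex, and place that vertex at the origin. Let $\mathbb Q$ be the law of $\omega_t$ conditioned to avoid $0$. It is a Poisson process with intensity $t\mu$ restricted to excursions avoiding $0$. Call a vertex *deficient* if it has fewer than $k$ visits. Let $V$ be the total number of visits to the four neighbors of $0$.

We count annulus crossings, as in Dembo et al. (2004). The local picture under $\mathbb Q$ is that of the two-dimensional random interlacements of Comets, Popov and Vachkovskaia (2016).

Let $B_j$ be the disc of radius $2^j$. Fix a large constant $j_0$ and put $J=\lfloor\log_2m^a\rfloor-3$. A *$j$-crossing* starts on entering $B_j$ and ends on next leaving $B_{j+1}$. The next one starts at the following entrance to $B_j$.

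Let $M_j$ count these crossings. Let $\mathcal G_j$ be generated by the configuration with their interiors erased and their endpoints kept. Then $\mathcal G_{j+1}\subseteq\mathcal G_j$. Let $K_j$ be the event that $B_j\setminus\{0\}$ has no deficient vertex.

**Lemma 16 (Crossing estimates)** *For $j_0\le j\le J$ and $s\ge0$:*

1. $\mathbb Q\big(V>C(M_j/j^2+s)\mid\mathcal G_j\big)\le e^{-s}$.
2. $\mathbb Q(y\text{ is deficient}\mid\mathcal G_j)\le C\exp(-cM_j\ell(y)/j^2)$ *for $y\in B_j\setminus\{0\}$.*
3. $\mathbb Q(M_{j-1}\ge C_1M_j+s\mid\mathcal G_j)\le e^{-cs}$.
4. $\mathbb Q(M_J\ge sJ^2)\le m^{-cs}$ *for $s\ge C$.*
5. $\mathbb Q(K_{j+1})\ge e^{-Cj}$.

**Proof** Given $\mathcal G_j$, the crossings are independent. A crossing from $u$ to $w$ is the Doob transform of the walk by
$$g(y)=\mathbb P_y(\text{leave }B_{j+1}\text{ at }w\text{ before hitting }0).$$
By Harnack's inequality, $g\asymp g(u)$ on the boundary of $B_j$. Stopping there gives $g(y)/g(u)\asymp\ell(y)/j$ on $B_j\setminus\{0\}$.

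Let $G$ be the Green function killed at $0$ and outside $B_{j+1}$. From $y$, the walk reaches $B_j\setminus B_{j-1}$ before $0$ with probability $\asymp\ell(y)/j$. From there it makes at least $c$ expected visits to $u$. From the inner boundary of that annulus it makes at most $C$. By symmetry of $G$, we get $G(u,y)\ge c\ell(y)/j$, and $G(u,y)\le C/j$ when $|y|=1$.

The crossing therefore hits $y$ with probability
$$\frac{G(u,y)}{G(y,y)}\,\frac{g(y)}{g(u)}\ge\frac{c\,\ell(y)}{j^2}.$$
Chernoff's bound gives part 2.

The crossing hits a neighbor of $0$ with probability at most $C/j^2$. From any neighbor, its expected number of further visits to the neighbors is bounded, so this number has an exponential tail. Hence $\mathbb E_{\mathbb Q}[e^{cV}\mid\mathcal G_j]\le e^{CM_j/j^2}$, which gives part 1.

For part 3, let $g'(y)$ be the probability of leaving at $w$ before hitting $B_{j-1}$. Taking maxima over the outer boundary of $B_j$, the Markov property gives
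$$\max g\le\max g'+(1-c)\max g.$$
By Harnack's inequality, $g'\ge cg$ on that boundary. So the number of $(j-1)$-crossings in each $j$-crossing has a uniform geometric tail. Chernoff's bound gives part 3.

For part 4 we may drop the restriction to excursions avoiding $0$. Each $J$-crossing spends expected time at least $c4^J$ in $B_{J+1}$. An excursion visits each vertex once on average, and a walk from any start visits each vertex $O(\lambda)$ times on average before $T_o$.

The number $Z$ of $J$-crossings in an excursion thus has mean $O(1)$ and mean residual value $O(\lambda)$. As in Lemma 3, $\mu[(Z-s)_+]\le Ce^{-cs/\lambda}$. Consequently $\mu[e^{cZ/\lambda}-1]\le C/\lambda$ for small $c$. This gives $\mathbb E_{\mathbb Q}e^{cM_J/\lambda}\le e^{C\lambda}$, and part 4 follows since $J\asymp\lambda$.

For part 5, put $f(y)=\mathbb P_y(T_o<T_0)$. Its average over the neighbors of $0$ is $\asymp1/\lambda$ by (6). The argument used for $g$ then gives $f(y)\asymp\ell(y)/\lambda$ on $B_{J+1}\setminus\{0\}$.

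By reversibility, the $\mu$-integral of the number of visits to $y$, over excursions avoiding $0$, is $f(y)^2$. Also $\mu(\text{hit }B_{j+1})\le C/\lambda$, because this disc is at distance at least $m^a/2$ from $o$. Therefore
$$\mu(\text{hit }y,\text{ avoid }0)\ge\frac{c\,\ell(y)}{\lambda^2},\qquad\beta:=\mu(\text{hit }B_{j+1},\text{ avoid }0)\le\frac{Cj}{\lambda^2}.$$

At intensity $t'=C'\lambda^2$ with $C'$ large, a union bound gives $K_{j+1}$ probability at least $1/2$. On excursions hitting $B_{j+1}$, the likelihood ratio of intensity $t'$ to intensity $t$ has second moment $\exp(\beta(t'-t)^2/t)\le e^{Cj}$. The Cauchy–Schwarz inequality gives part 5. ■

The next lemma needs no estimate of $\mathbb Q(\mathcal C)$. This is what lets us avoid a precise expansion of the cover time.

**Lemma 17 (Bounded repulsion)** *Let $q\in\{0,1\}$, and let $\mathcal C$ be the event that at most $q$ vertices other than $0$ are deficient. For every fixed $p\ge1$,*
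$$\mathbb E_{\mathbb Q}[V^p;\mathcal C]\le C_p\,\big(\mathbb Q(\mathcal C)+m^{-10}\big).$$

**Proof** Let $\mathcal C_j\in\mathcal G_j$ be the event that at most $q$ vertices outside $B_{j+1}$ are deficient. Then
$$\mathcal C\subseteq\mathcal C_j\subseteq\mathcal C_{j+1},\qquad\mathcal C_j\cap K_{j+1}\subseteq\mathcal C.$$
Both $\mathcal C_j$ and $K_{j+1}$ are increasing events. The Harris inequality and Lemma 16(5) give
$$\mathbb Q(\mathcal C_j)\le e^{Cj}\,\mathbb Q(\mathcal C).\tag{9}$$

Let $s$ exceed a large constant. We explore inward and stop at the first scale with many crossings. For $j_0\le j<J$, define the disjoint events
$$E_j=\{M_j\ge sj^2\}\cap\{M_i<si^2\text{ for all }j<i\le J\}\in\mathcal G_j.$$
Let $F_j$ be the part of $E_j$ on which $M_j>(4C_1+1)sj^2$ or $B_{j+1}\setminus B_j$ contains a deficient vertex. We claim that
$$\mathbb Q(F_j\mid\mathcal G_{j+1})\le e^{-csj}.$$
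The first alternative is bounded by Lemma 16(3), since $M_{j+1}<4sj^2$ on $E_j$. For the second there are two cases.

- If $M_{j+1}\le sj^2/(2C_1)$, Lemma 16(3) bounds the probability of $E_j$ itself.
- Otherwise, use Lemma 16(2) at scale $j+1$ and a union bound over the $O(4^j)$ vertices of the annulus.

This proves the claim. Together with (9), it yields
$$\sum_j\mathbb Q(F_j\cap\mathcal C_{j+1})\le e^{-cs}\,\mathbb Q(\mathcal C).\tag{10}$$

On $E_j$, Lemma 16(2) gives
$$\mathbb Q(K_j\mid\mathcal G_j)\ge1-C\sum_{y\ne0}e^{-cs\ell(y)}\ge\tfrac12.$$
Moreover,
$$E_j\cap\mathcal C_j\cap K_j\subseteq(E_j\cap\mathcal C)\cup(F_j\cap\mathcal C_{j+1}).$$
Since the $E_j$ are disjoint, (10) implies
$$\sum_j\mathbb Q(E_j\cap\mathcal C_j)\le4\,\mathbb Q(\mathcal C).\tag{11}$$

We now bound $\mathbb Q(V>Cs,\ \mathcal C)$ in four parts.

- The event $M_J\ge sJ^2$ contributes at most $m^{-cs}$.
- The events $F_j$ contribute at most $e^{-cs}\mathbb Q(\mathcal C)$, by (10).
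- Apply Lemma 16(1) on the $\mathcal G_j$-measurable event $E_j\cap\mathcal C_j\cap\{M_j\le(4C_1+1)sj^2\}$. By (11), these events contribute at most $4e^{-s}\mathbb Q(\mathcal C)$ in total.
- In the remaining case $M_{j_0}<sj_0^2$. Lemma 16(1) and (9) bound its contribution by $Ce^{-s}\mathbb Q(\mathcal C)$.

Thus $\mathbb Q(V>Cs,\ \mathcal C)\le Ce^{-cs}\mathbb Q(\mathcal C)+m^{-cs}$. Integrate against $s^{p-1}ds$, starting from a sufficiently large constant. ■

### 6.3. The Two-Dimensional Torus

**Theorem 18 (Marginal cost in two dimensions)** *On the two-dimensional torus with $n$ vertices, $\Delta_k=\Theta(n\ln n)$ for every fixed $k$.*

**Proof** For $t\ge\theta_k$, let $Y_t$ be the number of remote vertices with exactly $k$ visits in $\omega_t$. For $t<\theta_k$, put $Y_t=0$. By (7) and (8),
$$\mathbb E[\theta_{k+1}-\theta_k]=\int_{\mathcal W}\mathbb P(Y_t>0)\,dt+o(1).\tag{12}$$

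*Step 1: the second moment.* Let $\mathcal D_t$ be the set of deficient vertices. Write $N_x$ and $V_x$ for the numbers of visits to $x$ and to its neighbors in $\omega_t$.

Suppose $x$ is counted by $Y_t$. Replace each visit to $x$ by one or three of the eight surrounding vertices, so that the path goes around $x$. No other visit count decreases, and the number of excursions is unchanged.

The probability of the configuration decreases by a factor of at most $4^{2k}$. Each inserted piece follows a visit to a neighbor of $x$, so a resulting configuration has at most $(2V_x)^k$ preimages. By Lemma 17 with $q=0$,
$$\mathbb EY_t\le C\sum_{x\text{ remote}}\mathbb E\big[V_x^k;\ N_x=0,\ \mathcal D_t=\{x\}\big]\le C\,\mathbb P(|\mathcal D_t|=1)+Cm^{-8}.$$

If $\|x-x'\|_\infty\ge3$, both replacements can be made together. Use $V_x^kV_{x'}^k\le V_x^{2k}+V_{x'}^{2k}$, and note that for fixed $x$ the events $\mathcal D_t=\{x,x'\}$ are disjoint. Lemma 17 with $q=1$ gives
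$$\begin{aligned}\mathbb EY_t^2&\le25\,\mathbb EY_t+C\sum_{x\text{ remote}}\mathbb E\big[V_x^{2k};\ N_x=0,\ |\mathcal D_t|\le2\big]\\&\le C\,\mathbb P(1\le|\mathcal D_t|\le2)+Cm^{-8}.\end{aligned}$$
Once at most two vertices are deficient, (6) shows that the cover is completed in expected Poisson time $O(\lambda)$. Hence
$$\int_{\mathcal W}\mathbb EY_t^2\,dt\le C\lambda.\tag{13}$$

*Step 2: the first moment.* Let $\gamma\sim\mu$ be independent of $\omega_t$. Let $\psi(t)$ be the probability that $\omega_t$ is not a $k$-cover and that $\gamma$ completes one at a remote vertex. Since excursions arrive at rate one,
$$\int_{\mathcal W}\psi(t)\,dt=\mathbb P(\theta_k\in\mathcal W,\ X_{\tau_k}\text{ is remote})=1-o(1).$$

By (6), the rest of $\gamma$ avoids the completing vertex with conditional probability at least $c/\lambda$. That vertex then has exactly $k$ visits.

At most $kY_t$ excursions of $\omega_t$ visit a vertex counted by $Y_t$. The Mecke formula therefore gives $k\,\mathbb EY_t\ge ct\psi(t)/\lambda$, and so
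$$\int_{\mathcal W}\mathbb EY_t\,dt\ge c\lambda.\tag{14}$$
By (13), the integral in (12) is $O(\lambda)$. By (13), (14) and the Cauchy–Schwarz inequality, it is at least $c\lambda$.

*Step 3: removing the return to $o$.* Let $\bar\tau_k$ be the first visit to $o$ at or after $\tau_k$. Excursions have mean length $n$, so Wald's identity gives
$$\bar\Delta:=\mathbb E[\bar\tau_{k+1}-\bar\tau_k]=n\,\mathbb E[\theta_{k+1}-\theta_k]\asymp h.$$
The upper bound follows from $\Delta_k\le\bar\Delta+h$.

If $\tau_{k+1}\le\bar\tau_k$, then $\bar\tau_{k+1}=\bar\tau_k$. Thus, for any $\epsilon>0$,
$$\begin{aligned}\bar\Delta&\le\Delta_k+h\,\mathbb P(\tau_{k+1}>\bar\tau_k)\\&\le(1+1/\epsilon)\,\Delta_k+h\,\mathbb P(\bar\tau_k-\tau_k\le\epsilon h).\end{aligned}\tag{15}$$

Dembo et al. (2004) proved that $\tau_1/(n\lambda^2)\to4/\pi$ in probability, that is, $\tau_1/(h\ln n)\to1$. Applying Lemma 3 to $k$ successive visits gives
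$$\mathbb P\big(T_y(k)>(1-\epsilon/2)h\ln n\big)\le n^{-1+\epsilon/2+o(1)}.$$
So with high probability $X_{\tau_k}$ is not among the $O(n^{1-\epsilon})$ vertices within distance $m^{1-\epsilon}$ of $o$.

From any other vertex, the heat kernel bound gives at most $C(\epsilon\lambda+1)$ expected visits to $o$ in $\epsilon h+n$ steps. From $o$ there are at least $c\lambda$ expected visits in $n$ steps. The last probability in (15) is therefore at most $C\epsilon+o(1)$. A small fixed $\epsilon$ gives $\Delta_k\ge ch$. ■

## 7. Conclusion and Open Problems

Measured in units of the hitting time, no irreducible chain pays asymptotically more for a second cover than the coupon collector. Tori of dimension at least three attain this cost of $\ln\ln n$ hitting times. The two-dimensional torus pays a constant number of hitting times, and the cycle and the path pay a fraction of order $1/\ln n$.

Three questions remain.

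1. Theorem 18 determines only the order in dimension two. Does $\Delta_k/(n\ln n)$ converge?
2. Can the term $\ln(1+\ln\rho)$ in Theorem 13 be removed, as it is for reversible chains?
3. In dimensions one and two, how does $\Delta_k$ behave as $k$ grows toward the range of Corollary 9?
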